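\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof of the Rate-Distortion Theorems for Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khanian, Kuroiwa and Leung determined the optimal rates for lossy compression of a finite-dimensional i.i.d.\ ensemble of mixed states with side information at the encoder. The distortion is measured per copy by a non-negative, convex, continuous function that vanishes on the source. We give a short proof of their three formulas: the entanglement-assisted rate for every distortion level $D\ge 0$, and the unassisted rate and the qubit-entanglement rate region for every $D>0$. The region is stated with a closure, which we show cannot be omitted. The proof assumes no coding theorem. The encoder and the decoder both come from one matrix of independent random phases, and the only average to be computed is a sum of squares. No integration over the unitary group is needed, and neither is any convexity or continuity property of the rate formulas.
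\end{abstract}

\section{Introduction}

\textit{Rate-distortion theory} asks how much communication it takes to convey a source when the receiver accepts a prescribed loss of quality in each sample~\cite{Shannon}. For quantum sources, the lossless problem goes back to Schumacher~\cite{Schumacher} and the lossy problem to Barnum~\cite{Barnum}. When the quality is judged against a purifying reference, the optimal rate is a mutual information if entanglement is free, and a regularized entanglement of purification if there is none~\cite{DHW,WDHW}. Entanglement-assisted coding with side information at both ends and a general convex distortion was treated in~\cite{KW}. Khanian, Kuroiwa and Leung~\cite{KKL} solved the problem for ensembles of mixed states with side information at the encoder, a model that includes blind and visible compression. Their main results are the assisted rate, the unassisted rate, and the trade-off between qubits and entanglement \cite[Theorems 16, 17 and 22]{KKL}.

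The proof in \cite{KKL} has two substantial parts. The first is imported: the codes come from Schumacher compression and from quantum state redistribution~\cite{DY,YD}. The case of redistribution that is needed is called \textit{state splitting}~\cite{ADHW,Devetak}. The most direct proofs we know that give its optimal qubit and entanglement rates use the decoupling theorem for Haar-random unitaries~\cite{ADHW,YBW}. Convex splitting~\cite{ADJ}, as used in the recent simplification~\cite{Gour}, avoids random unitaries. However, its basic protocol uses a number of copies of an entangled state that is exponential in the message length, so it addresses only the assisted rate. The second part of the proof is analytic. A code may exceed the target distortion by a vanishing amount, and two appendices of \cite{KKL} deal with this by studying the convexity, continuity and uniform convergence of the rate formulas.

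In this paper, we replace both parts by elementary arguments. For the first, we multiply the system to be transmitted by a matrix of independent random phases. This matrix is not an isometry, and neither party ever applies it. It only serves to write down the state that the parties should share halfway through the protocol. One marginal of that state shows that the sender can reach it, and another shows that the receiver can finish from it. Both marginals are controlled by the same short calculation (Lemma~\ref{lem:phases}). For the second part, we remove the excess distortion from the code itself, by sending a small fraction of the copies uncompressed (Lemma~\ref{lem:converse}). The three formulas then follow in a few lines each: the assisted rate for $D\ge0$ (Theorem~\ref{thm:assisted}), and the unassisted rate and the closed rate region for $D>0$ (Theorems~\ref{thm:unassisted} and~\ref{thm:region}). The only outside inputs are Uhlmann's theorem, the weak law of large numbers, and textbook entropy inequalities.

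Several of the ideas have earlier sources. The formulas are those of \cite{KKL}, and the state splitting theorem is due to \cite{ADHW,Devetak}, whose pattern of typical projection, second moment and Uhlmann's theorem we keep. The closest argument is that of Ye, Bai and Wang~\cite{YBW} (see also \cite{Oppenheim}), who obtain an encoder and a decoder from two decoupling conditions on one Haar-random unitary. Independent phases and Gaussian entries have been used for channel coding~\cite{HLW,HSW} and in random tensor networks~\cite{HNQ,CLPWW}, and a second-moment estimate for a Gaussian map that need not preserve the trace appears in \cite[Sec.~5.3]{Wilde26}. The entropy bounds in our converses are the usual ones~\cite{DHW,KKL}, and sending some copies uncompressed is ordinary time sharing. Our contribution is the shorter proof that these ideas give when combined.

Sec.~\ref{sec:background} lists the standard facts we use, and Sec.~\ref{sec:setup} defines the task. Sec.~\ref{sec:results} contains the whole proof. Sec.~\ref{sec:discussion} compares it with the earlier ones, and the Appendix shows why the rate region needs a closure.

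\section{Background and Notations}\label{sec:background}

All systems are finite-dimensional, and logarithms are binary. We write $|A|$ for the dimension of $A$ and $\pi^A$ for its maximally mixed state. For a vector $\ket v$ we put $v=\ket v\bra v$. Superscripts indicate marginals, and identity maps are suppressed. Complementary marginals of a pure state have the same nonzero eigenvalues. By Cauchy--Schwarz, the trace norm and the Hilbert--Schmidt norm satisfy
\begin{equation}\label{eq:cs}
 \|\Theta\|_1^2\le \rank(\Theta)\,\|\Theta\|_2^2 .
\end{equation}
The von Neumann entropy is denoted by $S$, with $S(A|B)=S(AB)-S(B)$ and $I(A:B)=S(A)-S(A|B)$.

\begin{lemma}[Entropy inequalities; see \cite{WildeBook}]\label{lem:entropy}
Every state satisfies $|S(A|B)|\le S(A)\le\log|A|$ and $S(A|BC)\le S(A|B)$. Moreover, $S(A|B)$ is a concave function of the state.
\end{lemma}

\begin{lemma}[Typical projector; see \cite{WildeBook}]\label{lem:typical}
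Fix a state $\sigma$ and $\delta>0$. Let $P$ project onto the eigenvectors of $\sigma^{\otimes n}$ with eigenvalues between $2^{-n(S(\sigma)+\delta)}$ and $2^{-n(S(\sigma)-\delta)}$. Then $\rank P\le 2^{n(S(\sigma)+\delta)}$, and $\Tr P\sigma^{\otimes n}\to1$ by the weak law of large numbers.
\end{lemma}

\begin{lemma}[Uhlmann's theorem \cite{Uhlmann}; see {\cite[Lemma 2.2]{Resource}}]\label{lem:uhlmann}
If two pure states $\alpha^{AZ}$ and $\beta^{A'Z}$ satisfy $\|\alpha^Z-\beta^Z\|_1\le\epsilon$, then some channel $\Lambda^{A\to A'}$ satisfies $\|\Lambda(\alpha)-\beta\|_1\le2\sqrt\epsilon$.
\end{lemma}

\begin{definition}[\cite{THLD}]\label{def:ep}
Let $\ket\tau^{BFG}$ purify $\tau^{BG}$. The entanglement of purification is $E_p(B:G)_\tau=\inf_\Lambda S(BW)_{\Lambda(\tau)}$, where the infimum is over all systems $W$ and channels $\Lambda^{F\to W}$.
\end{definition}

\section{Setup for Rate Distortion Coding}\label{sec:setup}

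The source is a finite ensemble $\{p_x,\rho_x^{AJ}\}$, where $A$ carries the data and $J$ is the sender's side information. The states $\rho_x^{AJ}$ are arbitrary. In particular, they may be the states $\rho_x^A\otimes\ket{j_x}\bra{j_x}^J$ of \cite{KKL}. Let $\ket{\varphi_x}^{AJR}$ purify $\rho_x^{AJ}$, and put
\[
 \ket\psi^{AJG}=\sum_x\sqrt{p_x}\,\ket{\varphi_x}^{AJR}\ket x^X\ket x^{X'},\qquad G=XX'R .
\]
A \emph{code of length $n$} consists of a pure state $\Phi^{A_0B_0}$ shared by Alice and Bob, an encoding channel $\mathcal E^{A^nJ^nA_0\to M}$ for Alice, and a decoding channel $\mathcal D^{MB_0\to B^n}$ for Bob. Here $B$ is a copy of $A$. The output of the code is $\xi^{B^nG^n}=\mathcal D\circ\mathcal E(\psi^{\otimes n}\otimes\Phi)$.

\begin{definition}
A distortion is a non-negative, convex, continuous function $\Delta$ on the states of $BX$ that vanishes on $\sum_xp_x\rho_x^B\otimes\ket x\bra x^X$. The average and worst-case distortions of a state $\xi$ on $n$ copies are
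\[
 \Delta_{\rm ave}(\xi)=\frac1n\sum_{i=1}^n\Delta(\xi^{B_iX_i}),\qquad
 \Delta_{\max}(\xi)=\max_i\Delta(\xi^{B_iX_i}).
\]
\end{definition}

By compactness, $\Delta$ is uniformly continuous. A copy of $A$ that is sent uncompressed costs $\log|A|$ qubits and has distortion zero.

\begin{definition}\label{def:achievable}
A triple $(Q,E,D)$ of non-negative numbers is achievable if, for every $\epsilon>0$ and all sufficiently large $n$, some code of length $n$ satisfies
\begin{equation}\label{eq:achievable}
 \log|M|\le n(Q+\epsilon),\qquad \log|A_0|\le n(E+\epsilon),\qquad \Delta_{\rm ave}(\xi)\le D+\epsilon .
\end{equation}
The assisted rate $\R_{\rm ea}(D)$ is the infimum of the achievable $Q$ when the condition on $A_0$ is dropped. The unassisted rate $\R(D)$ is the infimum when that condition is replaced by $|A_0|=|B_0|=1$.
\end{definition}

This is equivalent to the definition with vanishing sequences in \cite{KKL}, by letting $\epsilon$ decrease slowly with $n$. It shows at once that the achievable triples form a closed set.

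Replacing $\Delta_{\rm ave}$ by $\Delta_{\max}$ changes none of these notions. One direction holds because $\Delta_{\rm ave}\le\Delta_{\max}$. For the other, Alice applies a uniformly random cyclic shift to her $n$ inputs before encoding. She appends the shift to her message, at a cost of $\log n$ qubits, and Bob undoes it after decoding. Every one-copy marginal of the output is now $\frac1n\sum_i\xi^{B_iX_i}$, whose distortion is at most $\Delta_{\rm ave}(\xi)$ by convexity. This argument appears in \cite{KKL}, with shared randomness, and is credited there to Koashi. From now on, ``distortion'' of a code means $\Delta_{\rm ave}$.

\section{Main results}\label{sec:results}

We first prove state splitting, and then use it to pass back and forth between codes and the channels that appear in the rate formulas. The three rate-distortion theorems follow.

\subsection{State Splitting with Random Phases}

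A \emph{random phase matrix} from $C$ to $KL$ is
\[
 \Gamma=\frac1{\sqrt{|K||L|}}\sum_{a,l,c}z_{alc}\,\ket a^K\ket l^L\bra c^C ,
\]
where the $z_{alc}$ are independent and uniform on the unit circle.

\begin{lemma}\label{lem:phases}
For every state $\sigma$ on $CZ$,
\[
 \EE\,\big\|\Tr_L(\Gamma\sigma\Gamma^\dagger)-\pi^K\otimes\sigma^Z\big\|_1^2
 \le\frac{|K|}{|L|}\,\rank(\sigma^Z)\,\Tr\sigma^2 .
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sum_{c,c'}\ket c\bra{c'}\otimes\sigma_{cc'}$. The $(a,a')$ block of $\Tr_L(\Gamma\sigma\Gamma^\dagger)$ is
\[
 \frac1{|K||L|}\sum_{l,c,c'}z_{alc}\,\overline{z_{a'lc'}}\;\sigma_{cc'} .
\]
The terms with $(a,c)=(a',c')$ are constant, and they make up exactly $\pi^K\otimes\sigma^Z$. Let $\Theta$ be the operator formed by the other terms. The random variables $z_i\overline{z_j}$, indexed by ordered pairs $i\ne j$, are orthonormal. Pythagoras' theorem in each of the $|K|^2$ blocks therefore gives
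\[
 \EE\|\Theta\|_2^2\le|K|^2\cdot\frac{|L|}{|K|^2|L|^2}\sum_{c,c'}\|\sigma_{cc'}\|_2^2=\frac{\Tr\sigma^2}{|L|}.
\]
Since $\Theta$ is supported on $K\otimes\operatorname{supp}\sigma^Z$, the claim follows from \eqref{eq:cs}.
\end{proof}

\begin{theorem}[State splitting \cite{ADHW,Devetak}]\label{thm:splitting}
Let $\tau^{CFG}$ be pure, and suppose that $E\ge0$, $Q>\frac12I(C:G)_\tau$ and $Q+E>S(C)_\tau$. Then there are maximally entangled states $\Phi^{A_0B_0}$ and channels $\mathcal E^{C^nF^nA_0\to MF^n}$ and $\mathcal D^{MB_0\to C^n}$, with $|M|=\lceil2^{nQ}\rceil$ and $|A_0|=|B_0|\le\lceil2^{nE}\rceil$, such that
\[
 \big\|\mathcal D\circ\mathcal E(\tau^{\otimes n}\otimes\Phi)-\tau^{\otimes n}\big\|_1\to0\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
Entropies refer to one copy of $\tau$. By purity, $\frac12I(C:F)$ and $\frac12I(C:G)$ have sum $S(C)$ and difference $S(F)-S(G)$. Hence $e=\min\{E,\frac12I(C:F)\}$ satisfies, for some $\delta>0$,
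\begin{equation}\label{eq:margins}
 e+S(G)+3\delta\le Q+S(F),\qquad S(C)+2\delta\le Q+e .
\end{equation}
Take $|M|=\lceil2^{nQ}\rceil$ and $|A_0|=|B_0|=\lceil2^{ne}\rceil$.

\emph{Truncation.} Let $P_C,P_F,P_G$ be the typical projectors of the three marginals, and write
\[
 (P_C\otimes P_F\otimes P_G)\ket\tau^{\otimes n}=\sqrt t\,\ket v
\]
with $\ket v$ a unit vector. The union bound gives $t\to1$, so $\|v-\tau^{\otimes n}\|_1=2\sqrt{1-t}\to0$. Projecting on $C^nG^n$ can only decrease the marginal on $F^n$, so $t\,v^{F^n}\le P_F(\tau^F)^{\otimes n}P_F$. Thus
\begin{equation}\label{eq:v}
 \rank v^{C^n}\le2^{n(S(C)+\delta)},\qquad
 \rank v^{G^n}\le2^{n(S(G)+\delta)},\qquad
 \Tr(v^{F^n})^2\le t^{-1}2^{-n(S(F)-\delta)} .
\end{equation}

\emph{The halfway state.} Let $\Gamma$ be a random phase matrix from $C^n$ to $B_0M$, and put $\ket\omega=\Gamma\ket v$. We apply Lemma~\ref{lem:phases} twice. First take $\sigma=v^{C^nG^n}$ and $(K,L,Z)=(B_0,M,G^n)$, so that $\Tr\sigma^2=\Tr(v^{F^n})^2$. Then take $\sigma=v$, a trivial $K$ and $(L,Z)=(B_0M,F^nG^n)$, so that $\rank\sigma^Z=\rank v^{C^n}$. By \eqref{eq:margins} and \eqref{eq:v},
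\begin{align}
 \EE\,\|\omega^{B_0G^n}-\pi^{B_0}\otimes v^{G^n}\|_1^2
 &\le\frac{|B_0|}{|M|}\rank(v^{G^n})\Tr(v^{F^n})^2\le\frac2t\,2^{-n\delta},\label{eq:alice}\\
 \EE\,\|\omega^{F^nG^n}-v^{F^nG^n}\|_1^2
 &\le\frac{\rank v^{C^n}}{|B_0||M|}\le2^{-n\delta}.\label{eq:bob}
\end{align}
For each $n$, fix a $\Gamma$ for which the sum of the two squared norms is at most its mean. Both norms then tend to zero. In particular $\Tr\omega\to1$, so they still tend to zero after we normalize $\omega$.

\emph{The protocol.} By \eqref{eq:alice}, the pure states $v\otimes\Phi$ and $\omega$ agree on $B_0G^n$ up to $o(1)$. Lemma~\ref{lem:uhlmann} gives a channel $\mathcal E^{C^nF^nA_0\to MF^n}$ with $\|\mathcal E(v\otimes\Phi)-\omega\|_1\to0$. By \eqref{eq:bob}, the pure states $\omega$ and $v$ agree on $F^nG^n$ up to $o(1)$. The same lemma gives a channel $\mathcal D^{MB_0\to C^n}$ with $\|\mathcal D(\omega)-v\|_1\to0$. Since channels contract the trace distance, we may compose the two and replace $v$ by $\tau^{\otimes n}$.
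\end{proof}

\subsection{Codes and Test Channels}

A \emph{test channel of length $k$} is a channel $\cT^{A^kJ^k\to B^kW}$, where $W$ is an arbitrary system. With $\tau=\cT(\psi^{\otimes k})$, its distortion is $\Delta_{\rm ave}(\tau)$, and we set
\[
 q(\cT)=\frac1{2k}I(B^kW:G^k)_\tau,\qquad s(\cT)=\frac1kS(B^kW)_\tau .
\]
In \cite{KKL} the same object is described as a Stinespring isometry of a channel $\cN_k^{A^kJ^k\to B^k}$, followed by a channel $\Lambda_k$ from its environment to $W$ (called $E_B$ there). Every test channel has this form: its Stinespring isometry into $B^kWF$ also dilates $\cN_k=\Tr_W\circ\cT$, and we take $\Lambda_k=\Tr_F$.

\begin{lemma}[From test channels to codes]\label{lem:direct}
Let $\cT$ have distortion at most $D$. If $E\ge0$, $Q\ge q(\cT)$ and $Q+E\ge s(\cT)$, then $(Q,E,D)$ is achievable. If $E=0$, the codes have $|A_0|=|B_0|=1$.
\end{lemma}

\begin{proof}
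Let $k$ be the length of $\cT$, fix $\epsilon>0$, and write $n=mk+r$ with $0\le r<k$. Alice applies a Stinespring isometry of $\cT$ to each of $m$ blocks. This produces $m$ copies of a pure state on $CFG^k$, where $C=B^kW$ and $F$ is the environment. She transfers $C^m$ to Bob by Theorem~\ref{thm:splitting}, with rates $k(Q+\epsilon/2)$ and $kE$ per block, and sends the last $r$ copies of $A$ uncompressed. The systems $F^m$ and $W^m$ are discarded.

This code has $\log|M|\le n(Q+\epsilon/2)+1+k\log|A|$ and $|A_0|=|B_0|\le\lceil2^{nE}\rceil$. On the first $mk$ copies, its output is within $o(1)$ of $(\tau^{B^kG^k})^{\otimes m}$ in trace norm. By uniform continuity of $\Delta$, its distortion is at most $D+o(1)$.
\end{proof}

\begin{lemma}[From codes to test channels]\label{lem:converse}
(a) For every code of length $n$, some test channel $\cT$ of length $n$ has the same output on $B^nG^n$ and satisfies
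\[
 n\,q(\cT)\le\log|M|,\qquad n\,s(\cT)\le\log|M|+\log|A_0| .
\]
(b) Let $(Q,E,D)$ be achievable with $D>0$, and let $\eta>0$. For all sufficiently large $k$, some test channel $\cT$ of length $k$ has distortion at most $D$ and satisfies $q(\cT)\le Q+\eta$ and $s(\cT)\le Q+E+\eta$.
\end{lemma}

\begin{proof}
(a) Let $\cT$ prepare $\Phi$, apply the encoder, and apply a Stinespring isometry $MB_0\to B^nW$ of the decoder. Isometries preserve entropy, so we may evaluate $q$ and $s$ before the last step, with $MB_0$ in place of $B^nW$. The encoder does not change the marginal $\Phi^{B_0}\otimes(\psi^G)^{\otimes n}$. Hence $I(B_0:G^n)=0$, and $S(B_0)\le\log|A_0|$ because $\Phi$ is pure. By Lemma~\ref{lem:entropy},
\begin{align*}
 I(MB_0:G^n)&=I(B_0:G^n)+S(M|B_0)-S(M|B_0G^n)\le2\log|M|,\\
 S(MB_0)&=S(M|B_0)+S(B_0)\le\log|M|+\log|A_0| .
\end{align*}

(b) Fix $\epsilon>0$ and put $n=\lfloor kD/(D+\epsilon)\rfloor$. For large $k$, some code of length $n$ satisfies \eqref{eq:achievable}. Extend it to length $k$ by sending the other $k-n\le k\epsilon/D+1$ copies of $A$ uncompressed. The extended code has distortion at most $n(D+\epsilon)/k\le D$. Its entanglement rate is at most $E+\epsilon$, and its qubit rate is at most
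\[
 Q+\epsilon+\Big(\frac\epsilon D+\frac1k\Big)\log|A| .
\]
For small enough $\epsilon$ and large $k$, part (a) applied to this code gives the claim.
\end{proof}

\subsection{Entanglement Assisted Rate Distortion Theory}

\begin{theorem}[{\cite[Theorem 16]{KKL}}]\label{thm:assisted}
In the setting of Sec.~\ref{sec:setup}, under either error criterion and for every $D\ge0$,
\[
 \R_{\rm ea}(D)=\min_{\cN}\ \frac12I(B:XX'R)_{\cN(\psi)},
\]
where the minimum is over the channels $\cN^{AJ\to B}$ with $\Delta(\cN(\psi)^{BX})\le D$.
\end{theorem}

\begin{proof}
The feasible channels form a compact set, which contains $\Tr_J$, so the minimum exists. For achievability, regard a minimizer as a test channel $\cT$ of length one with trivial $W$, and apply Lemma~\ref{lem:direct} with $Q=q(\cT)$ and $E=s(\cT)$.

For the converse, let $Q$ be an achievable assisted rate and let $\epsilon>0$. Take a code with $\log|M|\le n(Q+\epsilon)$ whose output $\xi$ has distortion at most $D+\epsilon$. Let $\cN_\epsilon^{AJ\to B}$ place its input in a uniformly random position $i$, fill the other positions with copies of $\psi^{AJ}$, run the whole code, and keep only $B_i$. Then $\cN_\epsilon(\psi)=\frac1n\sum_i\xi^{B_iG_i}$, which has distortion at most $D+\epsilon$ by convexity. Lemma~\ref{lem:converse}(a), with $W$ discarded, gives the first step in
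\begin{align*}
 2(Q+\epsilon)\ge\frac1nI(B^n:G^n)_\xi
 &=S(G)_\psi-\frac1n\sum_iS(G_i|B^nG_1\cdots G_{i-1})_\xi\\
 &\ge S(G)_\psi-\frac1n\sum_iS(G_i|B_i)_\xi
 \ \ge\ I(B:G)_{\cN_\epsilon(\psi)} .
\end{align*}
The equality is the chain rule together with $\xi^{G^n}=(\psi^G)^{\otimes n}$. The last two steps are the monotonicity and the concavity in Lemma~\ref{lem:entropy}. Any limit point $\cN$ of $\cN_\epsilon$ as $\epsilon\to0$ is therefore feasible and satisfies $\frac12I(B:G)_{\cN(\psi)}\le Q$.
\end{proof}

\subsection{Unassisted Rate-Distortion Theory}

\begin{theorem}[{\cite[Theorem 17]{KKL}}]\label{thm:unassisted}
In the setting of Sec.~\ref{sec:setup}, under either error criterion and for every $D>0$,
\[
 \R(D)=\lim_{k\to\infty}g_k(D)=\inf_kg_k(D),\qquad
 g_k(D)=\frac1k\inf_{\cN_k}E_p(B^k:X^kX'^kR^k)_{\cN_k(\psi^{\otimes k})},
\]
where $\cN_k$ ranges over the channels $A^kJ^k\to B^k$ with $\Delta_{\rm ave}(\cN_k(\psi^{\otimes k}))\le D$.
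\end{theorem}

\begin{proof}
By Definition~\ref{def:ep} and the description of test channels by pairs $(\cN_k,\Lambda_k)$, the number $g_k(D)$ is the infimum of $s(\cT)$ over test channels of length $k$ and distortion at most $D$.

For achievability, note that $q(\cT)\le s(\cT)$ by Lemma~\ref{lem:entropy}. Lemma~\ref{lem:direct} with $Q=s(\cT)$ and $E=0$ thus gives $\R(D)\le\inf_kg_k(D)$. For the converse, Lemma~\ref{lem:converse}(b) with $E=0$ gives $\limsup_kg_k(D)\le Q$ for every achievable unassisted rate $Q$. Hence $\limsup_kg_k(D)\le\R(D)\le\inf_kg_k(D)$, which also shows that the limit exists.
\end{proof}

The infimum over $\cN_k$ can be written as a minimum, as in \cite{KKL}, because the feasible set is compact and $E_p$ is continuous~\cite{THLD}. The proof does not use this.

\subsection{Full Rate Region of Rate Distortion Theory}

\begin{theorem}[{\cite[Theorem 22]{KKL}, with the closure made explicit}]\label{thm:region}
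In the setting of Sec.~\ref{sec:setup}, let $\mathcal S(D)$ be the set of pairs $(Q,E)$ of non-negative numbers such that
\[
 Q\ge\frac1{2k}I(B^kW:X^kX'^kR^k)_{\cT(\psi^{\otimes k})},\qquad
 Q+E\ge\frac1kS(B^kW)_{\cT(\psi^{\otimes k})}
\]
for some $k$ and some test channel $\cT$ of length $k$ and distortion at most $D$. Under either error criterion and for every $D>0$, the triple $(Q,E,D)$ is achievable if and only if $(Q,E)$ lies in the closure of $\mathcal S(D)$.
\end{theorem}

\begin{proof}
Every pair in $\mathcal S(D)$ is achievable by Lemma~\ref{lem:direct}, and the achievable set is closed. Conversely, if $(Q,E,D)$ is achievable, then $(Q+\eta,E)\in\mathcal S(D)$ for every $\eta>0$ by Lemma~\ref{lem:converse}(b).
\end{proof}

The statement in \cite{KKL} does not mention the closure. It has to be read with one, as the Appendix shows. It also takes its distortion condition from the unassisted theorem, where $D>0$. The region at $D=0$ is nevertheless determined: by Definition~\ref{def:achievable}, it is the intersection of the regions for all $D>0$.

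\section{Discussion and Conclusion}\label{sec:discussion}

We have derived the three rate-distortion theorems of \cite{KKL} from one direct lemma and one converse lemma, and we have proved the coding theorem that they rest on. The savings over the earlier proofs are as follows.
\begin{itemize}
\item \emph{No unitary integration.} The decoupling theorem used in \cite{ADHW,YD,YBW} requires the joint moments of the entries of a Haar unitary, or a unitary design that reproduces them. Lemma~\ref{lem:phases} requires only that distinct monomials on a torus are orthogonal.

\item \emph{No separate compression step.} A unitary code must first compress $C^n$ to its typical subspace and then factor that subspace into message and entanglement. A phase matrix can have any shape. The condition $Q+E>S(C)$ comes from a second use of the same lemma, and the unassisted codes are just the case $E=0$.

\item \emph{No analysis of the rate formulas.} We never show that a formula is convex or continuous in $D$, that $kg_k$ is subadditive, or that $g_k$ converges uniformly. Lemma~\ref{lem:converse}(b) and one limit point replace Appendices A and B of \cite{KKL}. No property of $E_p$ beyond its definition is used.
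\end{itemize}

The same proof covers mixed or entangled side information, an extension outlined in \cite{KKL}, and it needs no Lipschitz bound on $\Delta$. We have not revisited the further results of \cite{KKL} on visible sources, blind sources and redundant parts.

Two questions are left untouched. Lemma~\ref{lem:converse}(b) needs $D>0$, so our argument does not decide whether $\R(0)=\lim_kg_k(0)$ for general side information. It also does not tell for which sources the regularization can be dropped. The entanglement of purification has recently been shown to be non-additive~\cite{KG,KN}, so a general additivity theorem cannot settle this.

\appendix[The closure in Theorem~\ref{thm:region} is necessary]

This appendix is not used in the proofs above. It relies on two known results. First, a uniform bit can be compressed at rate $1-h(D)$ with bit error rate $D\in(0,\frac12)$, where $h$ is the binary entropy~\cite{Shannon}. Second, if $Y$ is the outcome of a measurement on an ensemble $\{p_x,\tau_x\}$ with all $p_x>0$, then $I(X:Y)\le S(\sum_xp_x\tau_x)-\sum_xp_xS(\tau_x)$, and equality forces the $\tau_x$ to commute~\cite{Holevo,Ruskai}.

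Let $X$ be a uniform bit, let $\rho_x^A=\ket x\bra x$, and let $J$ be trivial. Let $Y$ be the outcome of measuring $B$ in the standard basis, and take $\Delta=\Pr[Y\ne X]$. By the first result, $(1-h(D),0,D)$ is achievable for $0<D<\frac12$.

Suppose that $(1-h(D),0)\in\mathcal S(D)$, with a test channel $\cT$ of length $k$. Let $\tau_x$ be its output on input $x\in\{0,1\}^k$. Then
\[
 k(1-h(D))\ge S(B^kW)\ge S(B^kW)-2^{-k}\sum_xS(\tau_x)\ge I(X^k:Y^k)\ge k(1-h(D)).
\]
The last step holds because $S(X^k|Y^k)\le\sum_ih(\Pr[Y_i\ne X_i])\le kh(D)$. All the inequalities are therefore equalities. So the $\tau_x$ are pure and commute, which means that any two of them are equal or orthogonal. The eigenvalues of their average are then multiples of $2^{-k}$. Consequently $1-h(D)=S(B^kW)/k$ belongs to a fixed countable set. For all but countably many $D\in(0,\frac12)$, the achievable pair $(1-h(D),0)$ thus lies outside $\mathcal S(D)$.

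\end{document}
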